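# Sample-optimal implicit learning in sum-of-squares probability logics

Claude

*Autonomous unpublished manuscript*

## Abstract

A query about a probability distribution can be refuted from partial examples, without learning a model, by letting a sum-of-squares proof use the constraints that the examples witness. The known guarantees depend on the norm $S$ of the proof. They use a number of examples quadratic in $S$, require the constraints to be witnessed with probability $1-1/(2S)$, and allow only linear bounds on expected values. We remove all three restrictions. Our queries may impose polynomial constraints, such as conditional independence, on $r$ expected values. For any $\epsilon$, constraints witnessed with probability $1-\epsilon$ may be used as holding with probability $1-\epsilon-\gamma$. The algorithm uses $O(\frac{\epsilon+\gamma}{\gamma^2}(r+\log\frac1\delta))$ examples whatever the norm of the proof, and this is optimal. For fixed degree it runs in time polynomial in the input length and the bit length of the proof's coefficients. We also determine the sample complexity of the original, norm-bounded problem up to a factor of $\log r$.

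## 1 Introduction

The regularities found in data usually have exceptions, and the hypotheses tested against data are often nonlinear. A rule may be confirmed by two thirds of a hospital's records and be impossible to check in the rest. The hypothesis of interest may be that two symptoms are independent given a condition that was never recorded. We would like to combine such knowledge efficiently, with no assumptions about why entries are missing.

Juba (2018) showed that bounded-degree sum-of-squares supports part of this task through *implicit learning*. Given $O(S^2(d\log n+\log\frac1\delta))$ partial examples over $n$ attributes, his algorithm accepts a true query with probability $1-\delta$. It rejects a query that has a degree-$d$ refutation of "naïve norm" at most $S$, where the refutation may use any system of constraints that is witnessed with probability $1-1/(2S)$. The norm thus limits both the cost of learning and the knowledge that can be learned, and it can be exponential even for a chain of linear inequalities. Juba asked whether constraints witnessed with probability $1-\epsilon$ can be used for arbitrary $\epsilon$. He also identified the inability to express independence as the main weakness of the logic.

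We address all of these points with one algorithm. Let $r$ be the number of expected values that the query mentions. *We show that $O(\frac{\epsilon+\gamma}{\gamma^2}(r+\log\frac1\delta))$ examples suffice for implicit learning with any failure rate $\epsilon$, slack $\gamma$, and polynomial constraints on expected values* (Theorem 7). The norm, size and degree of the proof do not appear in this bound, nor does the number of attributes. *We also improve the bound under Juba's own hypotheses*, to
$$O\big(S\min\{S,\sqrt r\}\log (2r)+S\log\tfrac1\delta\big),$$
where one can always take $r\le(n+1)^d$ (Theorem 10). *The first bound is optimal up to a constant, and the second up to the factor $\log (2r)$* (Theorem 11).

The norm enters the earlier analysis because each moment is estimated with an error, which the coefficients of the proof then amplify. We leave the query exact and let the weights of the examples vary instead. A slight reweighting reproduces the relevant moments exactly. Meanwhile, a degree-two identity shows that no slight reweighting can make a rare exception common.

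### 1.1 Relationship to Other Work

Implicit learning was introduced for Boolean logics by Juba (2013), and extended to first-order logic by Belle and Juba (2019). The closest successor to Juba (2018) is the work of Ge, Juba, Nilsson and Shao (2026), who treat relational domains and add implicitly learned bounds on expectations. Their guarantee retains the norm bound, the threshold $1-1/(2S)$ for support constraints, and the quadratic dependence on $S$. Ge and Juba (2026) learn explicit lifted resolution proofs, under a restriction on the masking process. Our masking is arbitrary, but we do not treat relational domains.

Polynomial constraints on probabilities go back to Fagin, Halpern and Megiddo (1990). Our proof system is a variant of the certificates for *moment polynomials* of Klep, Magron and Volčič (2023), with products of constraints allowed as in Grigoriev and Vorobjov (2001). Klep et al. also note that a measure can be represented by finitely many weighted points. Our contribution is the learning guarantee for such a logic. Running sum-of-squares over an unknown modification of a sample is an idea from robust estimation (Hopkins and Li 2018; Kothari, Steinhardt and Steurer 2018).

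Reweighting a sample to meet moment conditions is the method of empirical likelihood (Owen 1988). We use its Hellinger form and the associated dual (Kitamura, Otsu and Evdokimov 2013), with mass allowed outside the sample as in Honda and Takemura (2010). Agrawal, Koolen and Juneja (2021) give finite-sample bounds of this kind with an additional logarithmic term. For us such a bound is only a tool, and we prove the form we need using the volume argument of Blum and Kalai (1999). Theorem 10 instead discards examples to reduce discrepancy, in the spirit of Dwivedi et al. (2019), and uses localization (Bartlett, Bousquet and Mendelson 2005). The lower bound uses codes of large dual distance, as is common in property testing (Ben-Sasson, Harsha and Raskhodnikova 2005).

## 2 A Sum-of-Squares Logic of Moment Polynomials

### 2.1 Constraints and Queries

The attributes $x=(x_1,\dots,x_n)$ range over a box with rational endpoints. Let $L_\alpha$ and $B_\alpha$ be the least and greatest values of the monomial $x^\alpha$ on this box. For every monomial, including $1$, we have an indeterminate $e(x^\alpha)$, to which we assign degree $|\alpha|+2$. A *moment polynomial* is a polynomial in $x$ and these indeterminates. We extend $e$ to a linear operator on moment polynomials that treats the indeterminates $e(x^\alpha)$ as scalars. We write $\|g\|$ for the sum of the absolute values of the coefficients of $g$.

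A distribution $D$ *satisfies* $g\ge0$ if the inequality holds throughout the support of $D$ when each $e(x^\alpha)$ is set to $\mathbb E_D[x^\alpha]$. An equation, such as a Boolean axiom, is a pair of inequalities.

A *query* $\Gamma$ is a finite set of constraints with rational coefficients and degree at most $d$. It always contains $e(1)=1$ and the *range bounds* $L_\alpha\le x^\alpha\le B_\alpha$ for $|\alpha|\le d$. It has *rank at most $r$* if there are ordinary polynomials $\phi_1,\dots,\phi_r$ such that every constraint is a polynomial in $x,e(1),e(\phi_1),\dots,e(\phi_r)$. We take $r\ge1$. A query is *linear* if, apart from $e(1)=1$, it consists of support constraints $g(x)\ge0$ and moment bounds $e(p_\ell)\ge0$ for ordinary polynomials $g$ and $p_\ell$. These are the queries of Juba (2018).

### 2.2 Refutations

**Definition 1.** A *derivation* is a formula built by the following rules, which also define its degree and weight.

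- For a constraint $g\ge0$, the leaf $g$ has degree $\max\{1,\deg g\}$ and weight $\max\{1,\|g\|\}$.
- For any real moment polynomial $s$, the leaf $s^2$ has degree $2\deg s$ and weight $\|s\|^2$.
- A sum of derivations has the larger degree and the sum of the weights.
- A product of derivations has the sum of the degrees and the product of the weights.
- Applying $e$ to a derivation adds $2$ to the degree and preserves the weight.

A *refutation* is a derivation that is formally equal to $-1$.

Every rule preserves nonnegativity on the support, so the logic is sound. A derivation of any negative constant can be scaled to a refutation. The logarithm of the weight plays the role of the bit length of the coefficients.

A degree-$d$ refutation in Juba's logic gives one of degree at most $2d+2$ in ours. We rewrite multiples of equations using $4uh=(u+1)^2h+(u-1)^2(-h)$, apply $e$, and use $e(1)=1$.

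Since coefficient size matters for running time (O'Donnell 2017), we state precisely the standard algorithmic fact that we use.

**Lemma 2.** *Fix $d$. Given a system $\Sigma$ of ordinary rational polynomial constraints and integers $H,W\ge1$, an algorithm running in time polynomial in their binary lengths does the following. It accepts if $\Sigma$ has a solution with all coordinates in $[-H,H]$. It rejects if $\Sigma$ has an $e$-free refutation of degree at most $d$ and weight at most $W$.*

*Proof.* Let $\tau=1/(2W)$. We seek a linear functional $\mathcal L$ on polynomials of degree at most $d$, with $\mathcal L(1)=1$ and with absolute value at most $H^d+1$ on each monomial. We require $\mathcal L(s^2G)\ge-\tau\|s\|_2^2$ whenever $G$ is a possibly empty product of constraints and $s^2G$ has degree at most $d$ as a derivation. For each of the at most $(|\Sigma|+1)^d$ products, this says that a localizing matrix plus $\tau I$ is positive semidefinite. The feasible set is therefore bounded and convex, with a polynomial-time separation oracle.

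Evaluation at a solution has positive semidefinite localizing matrices. It stays feasible when its values on nonconstant monomials are perturbed by $\tau2^{-\mathrm{poly}}$. In this case the ellipsoid method finds a feasible point in polynomially many steps (Grötschel, Lovász and Schrijver 1988), and we accept exactly when it does.

A refutation expands to $-1=\sum_as_a^2G_a$ with $\sum_a\|s_a\|^2\le W$. A feasible $\mathcal L$ would then give $-1\ge-1/2$. ∎

## 3 The Expressive Strength of Moment Polynomials

The logic can use rules with exceptions. To say that $\psi(x)\ge0$ fails with probability at most $\epsilon$, we add an attribute $z$ marking the exceptions, and assert
$$0\le z\le1,\qquad(1-z)\psi\ge0,\qquad e(z)\le\epsilon.\tag{1}$$

It can also express independence. For conjunctions $A,B,C$ of boundedly many literals, $e(ABC)e(C)=e(AC)e(BC)$ says that $A$ and $B$ are independent given $C$.

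For example, let $x,y$ be Boolean, and let $p_{11}=e(xy)$, $p_{10}=e(x(1-y))$, and so on. Their independence is the equation $p_{11}p_{00}=p_{10}p_{01}$. Suppose that $xy\ge1$ and $(1-x)(1-y)\ge1$ each fail with probability at most $0.74$. The identity
$$xy-(1-z)=(1-z)(xy-1)+zxy$$
yields $p_{11}\ge0.26$. Likewise $p_{00}\ge0.26$, so $0\le p_{10}+p_{01}\le0.48$. Products and squares now give $p_{11}p_{00}\ge0.26^2$ and $p_{10}p_{01}\le0.24^2$, refuting independence in constant degree. No linear consequences of independence would suffice, because every distribution is a mixture of point masses, each of which satisfies independence.

**Weaknesses.** At fixed degree we can only assert independence among boundedly many attributes at a time. Also, our semidefinite program will couple the examples. Its size is polynomial in their number, whereas the size of Juba's program is linear in it.

## 4 Implicit Learning From Reweighted Examples

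### 4.1 Masking, Testability, and Annotations

We use the masking model of Michael (2010) and Juba (2018). An example $x\sim D$ passes through a random process $M$ that replaces some coordinates by $*$, in a way that may depend on all of $x$. We receive independent partial examples $\rho\sim M(D)$, whose revealed entries are rational. We write $p|_\rho$ for $p$ with the revealed values substituted.

For $p=\sum_\alpha p_\alpha x^\alpha$, let $\mathrm{lb}(p)=\sum_\alpha\min\{p_\alpha L_\alpha,p_\alpha B_\alpha\}$ and $\mathrm{ub}(p)=-\mathrm{lb}(-p)$. The *naïve norm* of $p$ is $\max\{\mathrm{ub}(p),|\mathrm{lb}(p)|\}$. The range bounds derive
$$p-\mathrm{lb}(p)=\sum_{p_\alpha>0}p_\alpha(x^\alpha-L_\alpha)+\sum_{p_\alpha<0}|p_\alpha|(B_\alpha-x^\alpha).\tag{2}$$

**Definition 3.** The constraint $p\ge0$ is *witnessed* under $\rho$ if $\mathrm{lb}(p|_\rho)\ge0$. A system is *$(1-\epsilon)$-testable* if, with probability at least $1-\epsilon$, all of its constraints are witnessed.

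Everything witnessed in Juba's sense is witnessed in this sense, since collecting terms can only raise $\mathrm{lb}$. We will learn a more general kind of knowledge.

**Definition 4.** An *annotation* consists of new attributes $z_1,\dots,z_N$, a measurable map $\zeta$ from partial examples to $[0,1]^N$, and a finite set $\Psi$ of constraints $\psi(x,z)\ge0$. We require each $\psi(x,\zeta(\rho))\ge0$ to be witnessed under $\rho$, for every $\rho$. Given *rates* $\epsilon_j\ge\mathbb E[\zeta_j(\rho)]$, the *implicit knowledge with slack $\gamma$* is $\Psi$ together with the constraints $e(z_j)\le\epsilon_j+\gamma$.

A $(1-\epsilon)$-testable system of any size is an annotation with $N=1$. We let $\zeta(\rho)$ indicate that the system is not witnessed, and obtain (1) for all of its constraints, with $\epsilon+\gamma$ in place of $\epsilon$. Larger $N$ allows many systems with different rates.

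Bounds on expectations are included as well. If $p$ is scaled so that $\mathrm{lb}(p)=0$ and $\mathrm{ub}(p)=1$, we may take $\zeta(\rho)=\mathrm{ub}(p|_\rho)$ and the constraint $z-p\ge0$. The algorithm is never told the annotation.

For comparison with the earlier theorem, we write a refutation in Juba's logic as
$$R+T+P=-1.\tag{3}$$
Here $R$ collects the squares and the terms that use the query's support constraints, $T$ collects the terms that use the testable system, and $P=\sum_\ell\lambda_\ell p_\ell$ with $\lambda_\ell\ge0$.

### 4.2 Deciding Queries Without a Norm Bound

We are given a query $\Gamma$ of rank at most $r$, partial examples $\rho^{(1)},\dots,\rho^{(m)}$, rational parameters $\epsilon,\gamma$, and a precision parameter $b$. Put
$$\kappa=\frac{\gamma^2}{20(\epsilon+\gamma)},\qquad m'=m+r+1.$$
We append $r+1$ completely hidden examples $\rho^{(m+1)},\dots,\rho^{(m')}$. For $i\le m'$, let $X_i$ be $\rho^{(i)}$ with a fresh variable in place of each $*$. Let $v_i$ be a further variable, so that example $i$ has probability $v_i^2/m$. Set $\hat v_i=1$ for $i\le m$ and $\hat v_i=0$ otherwise.

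Let $\pi_i$ be the substitution
$$x\mapsto X_i,\qquad e(x^\alpha)\mapsto\frac1m\sum_{k=1}^{m'}v_k^2X_k^\alpha.$$
The system $\Sigma$ consists of $\pi_i(g)\ge0$, for all $i\le m'$ and all constraints $g\ge0$ of $\Gamma$, together with
$$\beta:=\kappa-\frac1m\sum_{i=1}^{m'}(v_i-\hat v_i)^2\ge0.\tag{4}$$
Let $H$ be the least integer that bounds $m'$, $1/\kappa$, and the absolute values of the endpoints of the box. We run the algorithm of Lemma 2 on $\Sigma$ with $W=2^bH^{cd}$, for a sufficiently large absolute constant $c$.

The analysis needs two probabilistic facts. Throughout, $C$ denotes a sufficiently large absolute constant and $\hat{\mathbb E}$ denotes the average over the sample.

**Theorem 5 (Bernstein's inequality).** *For $m$ independent copies of a variable $Y$ with $|Y-\mathbb EY|\le U$ and variance at most $\sigma^2$, and for $s>0$,*
$$\Pr[\hat{\mathbb E}Y-\mathbb EY>s]\le\exp\Big(-\frac{ms^2}{2\sigma^2+2Us/3}\Big).$$

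**Lemma 6.** *Let $\phi:\mathbb R^n\to\mathbb R^r$ be continuous and $\kappa\in(0,1)$. Draw $x^{(1)},\dots,x^{(m)}$ independently from $D$, where $m\ge C(r+\ln\frac1\delta)/\kappa$. With probability at least $1-\delta$, there are points $x^{(m+1)},\dots,x^{(m')}$ in the support of $D$ and a probability vector $(w_1,\dots,w_{m'})$ with*
$$\sum_{i\le m'}w_i\phi(x^{(i)})=\mathbb E\phi,\qquad\sum_{i\le m}\sqrt{w_i/m}\ge1-\kappa/2.$$

*Proof.* Let $V$ be the span of the coordinates of $\phi-\mathbb E\phi$, viewed as functions on the compact support of $D$. We may assume $V\ne0$. On $\mathcal F=\{f\in V:f\ge-1/2\}$ define
$$\Phi(f)=\hat{\mathbb E}\frac f{1+f},\qquad J(f)=\mathbb E\frac{f^2}{1+f}.$$
Then $\Phi$ is concave, $J$ is convex, and $\mathbb E\Phi(f)=-J(f)$ because $\mathbb Ef=0$. Let $a=\kappa/4$.

*Step 1: with probability $1-\delta$, we have $\Phi\le a$ on $\mathcal F$.* The set $\mathcal K=\{f\in\mathcal F:J(f)\le a\}$ is convex and contains a neighborhood of $0$. It is compact, since $\mathbb E|f|\le1$ on $\mathcal F$.

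Call $f\in\mathcal K$ *typical* if $|\Phi(f)+J(f)|\le a/100$. The variable $f/(1+f)$ lies in $[-1,1]$ and has second moment at most $2a$. By Theorem 5, each $f$ is atypical with probability at most $2e^{-ma/50000}$. By Fubini's theorem and Markov's inequality, with probability $1-\delta$ the atypical functions occupy less than a $\frac12100^{-r}$ fraction of the volume of $\mathcal K$. Assume this holds.

Fix $f\in\mathcal K$. For uniform $g\in\mathcal K$, the function $h=0.99f+0.01g$ is uniform on a subset of $\mathcal K$ of relative volume at least $100^{-r}$. So for some $g$, both $g$ and $h$ are typical. Concavity gives
$$0.99\,\Phi(f)\le\Phi(h)-0.01\,\Phi(g)\le-J(h)+0.03a.$$

To bound $J(h)$, let $\omega(u)=\min\{u^2,|u|\}$. For $u\ge-1/2$ this is within a factor $2$ of $u^2/(1+u)$. Moreover $\sqrt\omega$ is subadditive, and $s^2\omega(u)\le\omega(su)\le s\,\omega(u)$ for $s\in[0,1]$. Hence $0.98\,\omega(f)\le2\omega(h)+0.02\,\omega(g)$ pointwise, and $J(h)\ge0.12J(f)-0.01a$. Therefore
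$$0.99\,\Phi(f)\le0.04a-0.12J(f).$$
Thus $\Phi\le a$ on $\mathcal K$, and $\Phi<0$ where $J=a$. If $f\in\mathcal F\setminus\mathcal K$, then $J(sf)=a$ for some $s\in(0,1)$, and $s\Phi(f)\le\Phi(sf)<0$.

*Step 2: constructing the weights.* Call a distribution *admissible* if it puts weights $w_1,\dots,w_m$ on the sample with $\sum_i\sqrt{w_i/m}\ge1-\kappa/2$, and distributes the remaining mass $w_0$ anywhere on the support. The means of $\phi$ under admissible distributions form a compact convex set. It suffices to show that this set contains $\mathbb E\phi$, since Carathéodory's theorem then lets us place $w_0$ on $r+1$ points.

Suppose not. By separation, some $f\in V$ has positive mean under every admissible distribution. Since $f\ne0$ and $\mathbb Ef=0$, we may scale $f$ so that its minimum on the support is $-1$.

The function $F(s)=\hat{\mathbb E}[sf/(1+sf)]$ is concave on $[0,1]$, possibly with $F(1)=-\infty$. It has $F(0)=0$ and $F'(0)=\hat{\mathbb E}f>0$. Let $s>0$ maximize it. Then $F'(s)\ge0$ and $F'(s)=sF'(s)$. By concavity and Step 1, $0\le F(s)\le2F(s/2)\le\kappa/2$.

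Put $G_i=1+sf(x^{(i)})>0$ and $\nu=\frac1m\sum_iG_i^{-1}=1-F(s)$. Take
$$w_i=\frac1{\nu mG_i^2},\qquad w_0=\frac{F'(s)}\nu=\sum_{i=1}^mw_if(x^{(i)}),$$
with $w_0$ placed at a point where $f=-1$. Since $w_0=sw_0$, the total mass is $\sum_{i=1}^mw_iG_i=1$. Also $\sum_i\sqrt{w_i/m}=\sqrt\nu\ge1-\kappa/2$. So this distribution is admissible, yet it gives $f$ mean zero, a contradiction. ∎

**Theorem 7 (Main theorem).** *Let $\Gamma$ have rank at most $r$, let $\epsilon\in[0,1]$, $\gamma,\delta\in(0,1)$ and $N\ge1$, and let*
$$m\ge C\,\frac{\epsilon+\gamma}{\gamma^2}\Big(r+\ln\frac N\delta\Big).$$
*For fixed $d$, the algorithm runs in time polynomial in $b$ and the length of its input. For every $D$ and $M$, with probability at least $1-\delta$:*

- *it accepts if $D$ satisfies $\Gamma$;*
- *it rejects if there is an annotation, with at most $N$ attributes and rates at most $\epsilon$, whose implicit knowledge with slack $\gamma$ together with $\Gamma$ has a refutation of degree at most $d$ and weight at most $2^b$.*

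The parameter $b$ only sets the numerical precision. If semidefinite feasibility is treated as exactly decidable, as in Juba (2018), we take $\tau=0$ in Lemma 2 and the condition on the weight disappears.

*Proof.* For fixed $d$ the system $\Sigma$ has polynomial length, so Lemma 2 gives the running time.

For the first case, apply Lemma 6 to the complete examples underlying the sample, with the polynomials $\phi_1,\dots,\phi_r$ that define the rank. The resulting distribution is supported within the support of $D$, and gives each $\phi_k$ the same mean as $D$ does. It therefore satisfies $\Gamma$. Setting $X_i=x^{(i)}$ and $v_i=\sqrt{mw_i}$ satisfies every $\pi_i(g)\ge0$. It also satisfies (4), since
$$\frac1m\sum_{i\le m'}(v_i-\hat v_i)^2=2-2\sum_{i\le m}\sqrt{w_i/m}\le\kappa.$$
All coordinates lie in $[-H,H]$, so the algorithm accepts.

For the second case, fix the annotation and the refutation, and let $\hat\epsilon_j=\hat{\mathbb E}\zeta_j$. Each $\zeta_j$ has variance at most $\epsilon$. By Theorem 5, we have $\hat\epsilon_j\le\epsilon_j+\gamma/2$ for all $j$, except with probability $N\exp(-m\gamma^2/(8(\epsilon+\gamma)))\le\delta$. Assume these bounds hold.

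Extend the substitutions to the attributes $z$ by appending the constants $\zeta(\rho^{(k)})$ to each $X_k$. Each $\pi_i$ is a ring homomorphism. It does not increase the degree, and it multiplies the norm of a degree-$k$ polynomial by at most $H^k$. Checking on monomials, we also have
$$\pi_i(e(F))=\sum_{k=1}^{m'}(v_k/\sqrt m)^2\,\pi_k(F).\tag{5}$$

We claim that if $F$ has a derivation of degree $k$ and weight $W_F$, then every $\pi_i(F)$ has an $e$-free derivation from $\Sigma$ of degree at most $k$ and weight at most $W_FH^{ck}$. There are four kinds of leaves.

1. A square is mapped to a square.
2. A constraint of $\Gamma$ is mapped to a constraint of $\Sigma$.
3. For $\psi\in\Psi$, the polynomial $p=\pi_i(\psi)$ has $\mathrm{lb}(p)\ge0$. So (2) derives it from the range bounds on the hidden coordinates of $X_i$. The degree is at most $k$ and the weight is at most $\|p\|(1+2H^k)\le\|\psi\|H^{4k}$.
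4. The remaining leaves are the rate constraints $\epsilon_j+\gamma-e(z_j)$, which we now treat.

Write $\theta=\gamma/(4(\epsilon+\gamma))$, $y_i=\zeta_j(\rho^{(i)})$ and $\Delta_i=v_i-\hat v_i$. Expanding the squares verifies that
$$
\begin{aligned}
\epsilon_j+\gamma-\frac1m\sum_iy_iv_i^2={}&c_0+\Big(1+\frac1\theta\Big)\Big(\beta+\frac1m\sum_i(1-y_i)\Delta_i^2\Big)\\
&+\frac1{\theta m}\sum_iy_i(\Delta_i-\theta\hat v_i)^2,
\end{aligned}
$$
where $c_0=\epsilon_j+\gamma-(1+\theta)\hat\epsilon_j-(1+1/\theta)\kappa$. We have $(1+\theta)\hat\epsilon_j\le\epsilon_j+3\gamma/4$. Since $\kappa=\theta\gamma/5$ and $\theta\le1/4$, we also have $(1+1/\theta)\kappa\le\gamma/4$. So $c_0\ge0$, and this is a derivation from (4) of degree $2$ and weight $H^{O(1)}$.

Sums and products preserve the claim. So does $e$, because (5) adds $2$ to the degree and multiplies the weight by at most $H$. Applying the claim to $F=-1$ gives a refutation of $\Sigma$ of degree at most $d$ and weight at most $W$. The algorithm therefore rejects. ∎

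The saving over the earlier guarantee can be exponential. Let the attributes lie in $[0,1]$, let the query assert $x_{i+1}\le2x_i$ and $e(x_n)\ge1/2$, and let every example reveal only that $x_1=0$. In any refutation (3), we have $T\ge0$ on the face $x_1=0$, but $T\le-1$ at the point $x_i=2^{i-n}$. The absolute values of the coefficients of $T$ involving $x_1$ must then sum to at least $2^{n-1}$, so its naïve norm is at least $2^{n-2}$.

In our logic, using (1) for the testable constraint $-x_1\ge0$, we derive
$$z-x_n=(1-z)\Big(2^{n-1}(-x_1)+\sum_{i<n}2^{n-1-i}(2x_i-x_{i+1})\Big)+z(1-x_n).$$
With $\gamma=1/4$ and $b=O(n)$, Theorem 7 rejects this query in polynomial time from $O(\log\frac1\delta)$ examples.

Juba (2018) suggested that a refutation from $(1-\epsilon)$-testable constraints might show that only a portion of mass $\epsilon$ can satisfy the query. We can now settle this. Say that *a portion of mass $\mu$ satisfies $\Gamma$* if $D\ge\mu D_1$, as measures, for some distribution $D_1$ satisfying $\Gamma$. In what follows, algorithms run at degree $O(d)$, with $b$ polynomial in the input length and the logarithm of the weight of (3).

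**Corollary 8.** *Let $\Gamma$ be linear of rank at most $r$. With $O(\frac{\epsilon+\gamma}{\gamma^2}(r+\log\frac1\delta))$ examples and error probability $\delta$, we can accept if a portion of mass $\mu$ satisfies $\Gamma$, and reject if a $(1-\epsilon)$-testable system completes a degree-$d$ refutation (3) with*
$$\mu\ge(1+U)(\epsilon+2\gamma),\qquad U=\max\{0,\mathrm{ub}(P)\}.$$

*Proof.* Add an attribute $u\in[0,1]$ that is always hidden. Use the query with constraints $ug\ge0$, $e(up_\ell)\ge0$ and $e(u)\ge\mu$, which has rank at most $r+1$. In the first case it is satisfied by taking $u=\mu\,dD_1/dD$. In the second case, (3) gives the derivation
$$(1+U)z-u(1+P)=(1-z)uR+u(1-z)T+zu(U-P)+(1+U)z(1-u).$$
Applying $e$ and adding the constraints on expectations yields the constant $(1+U)(\epsilon+\gamma)-\mu\le-\gamma$. Now apply Theorem 7. ∎

Without moment bounds we have $U=0$, and the suggestion holds up to the slack. In general the factor $1+U$ is necessary. Take a fully observed Boolean $x$ of mean $\epsilon\le1/(1+U)$, with $P=(1+U)x-1$ and $T=-(1+U)x$. Then a portion of mass $(1+U)\epsilon$ satisfies $e(P)\ge0$.

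### 4.3 Deciding Queries With a Norm Bound

When $r$ is large and $S$ is small, a norm bound is still useful. Write $\Delta(p)=\mathrm{ub}(p)-\mathrm{lb}(p)$. Juba's proof uses the naïve norm of (3) to bound the testable part from below and to bound the total estimation error. We need only these two consequences of his hypothesis:
$$\mathrm{lb}(T)\ge-S,\qquad\sum_\ell\lambda_\ell\Delta(p_\ell)\le2S.\tag{6}$$

We change the algorithm in three ways. We append no hidden examples, we replace (4) by the constraints $v_i^2\le10/9$, and we relax each moment bound to $e(p_\ell)\ge-\Delta(p_\ell)/(10S)$.

We use two standard facts about a class $\mathcal F$ of bounded functions.

- *Symmetrization and contraction* (Ledoux and Talagrand 1991). Let $\mathcal R=\mathbb E\sup_f\frac1m\sum_i\xi_if(x^{(i)})$, with independent uniform signs $\xi_i$. For every 1-Lipschitz $h$, we have $\mathbb E\sup_f(\mathbb E-\hat{\mathbb E})h(f)\le2\mathcal R$.
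- *Talagrand's inequality* (Bousquet 2002). If the functions $h(f)$ take values in $[0,U]$ and have variance at most $\sigma^2$, then with probability $1-\delta$ this supremum is at most twice its mean plus $O(\sqrt{\sigma^2\ln(1/\delta)/m}+U\ln(1/\delta)/m)$.

**Lemma 9.** *Let $Z_1,\dots,Z_m$ be independent copies of a mean-zero $Z\in[-1,1]^r$. Let $S\ge1$ and*
$$m\ge C\big(S\min\{S,\sqrt r\}\ln(2r)+S\ln\tfrac1\delta\big).\tag{7}$$
*With probability at least $1-\delta$, some probability vector $w$ has $w_i\le10/(9m)$ for all $i$ and $\|\sum_iw_iZ_i\|_\infty\le1/(10S)$.*

*Proof.* Let $h(u)=\max\{0,1+u\}$. By the minimax theorem,
$$\max_{a\in[0,1]^m}\frac1m\Big(\sum_ia_i-S\Big\|\sum_ia_iZ_i\Big\|_\infty\Big)=\min_{\|\lambda\|_1\le S}\hat{\mathbb E}h(\lambda\cdot Z).$$
If this value is at least $0.9$, then normalizing the maximizer gives the required $w$.

Let $\mathcal F$ consist of the functions $f=\lambda\cdot Z$ with $\|\lambda\|_1\le S$ and $\mathbb Eh(f)\le2$. It suffices to show that $(\mathbb E-\hat{\mathbb E})h(f)\le0.1$ on $\mathcal F$. Indeed, $\mathbb Eh(f)\ge1$ by Jensen's inequality, which handles $f\in\mathcal F$. For any other $f$, some $s\in(0,1)$ has $\mathbb Eh(sf)=2$. Then $\hat{\mathbb E}h(sf)\ge1.9>h(0)$, so $\hat{\mathbb E}h(f)\ge1$ by convexity.

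On $\mathcal F$ we have $0\le h(f)\le2S$, so the variance is at most $4S$. By the two facts above, it now suffices to prove $\mathcal R\le0.01$. The maximal inequality for sums of random signs gives $\mathcal R\le S\sqrt{2\ln(2r)/m}$, which settles the case $S\le\sqrt r$.

For the other case, fix the sample. Let $A$ be the matrix with rows $Z_i$, let $\Pi$ be the orthogonal projection onto its column space, and let $\eta=\Pi\xi$. Put $t=10^{-3}$ and
$$I=\{i:\Pi_{ii}>t^2/(2\ln(2r))\}.$$
Since $\operatorname{tr}\Pi\le r$, we have $|I|\le2r\ln(2r)/t^2$. For $u=A\lambda$ with $\|\lambda\|_1\le S$,
$$\xi\cdot u=\eta\cdot u\le S\max_j\Big|\sum_{i\in I}\eta_iA_{ij}\Big|+t\|u\|_1+S\sum_{i\notin I}(|\eta_i|-t)_+.$$

Each sum inside the maximum is a combination of the signs whose coefficients have squared norm at most $|I|$. So the maximum has mean at most $\sqrt{2|I|\ln(2r)}\le2\sqrt r\ln(2r)/t$.

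The coefficients of $\eta_i$ have squared norm $\Pi_{ii}$. Integrating Hoeffding's tail bound gives, for $i\notin I$ with $\Pi_{ii}>0$,
$$\mathbb E(|\eta_i|-t)_+\le\frac{2\Pi_{ii}}te^{-t^2/(2\Pi_{ii})}\le\frac{\Pi_{ii}}{tr}.$$
These terms sum to at most $1/t$.

Finally, $\mathbb E|f|=2\mathbb Ef_+\le4$ on $\mathcal F$, so symmetrization and contraction give $\mathbb E\sup_f\hat{\mathbb E}|f|\le4+2\mathcal R$. Altogether,
$$\mathcal R\le t(4+2\mathcal R)+\frac{S(2\sqrt r\ln(2r)+1)}{tm},$$
and (7) gives $\mathcal R\le0.01$. ∎

**Theorem 10.** *Let $\Gamma$ be linear. Let $r$ bound either the number of its moment bounds or the number of nonconstant monomials occurring in them. If $S\ge1$ and $m$ satisfies (7), then with probability at least $1-\delta$ the modified algorithm:*

- *accepts if $D$ satisfies $\Gamma$;*
- *rejects if a $(1-\frac1{2S})$-testable system completes a degree-$d$ refutation (3) satisfying (6).*

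*Proof.* For the first case, let $\phi$ list either the functions $p_\ell/\Delta(p_\ell)$ or the functions $x^\alpha/(B_\alpha-L_\alpha)$, omitting those with zero denominator. Apply Lemma 9 to $Z=\phi-\mathbb E\phi$. With either choice, the reweighted mean of each $p_\ell$ is within $\Delta(p_\ell)/(10S)$ of its true mean. So the complete examples and $v_i=\sqrt{mw_i}$ solve the system.

For the second case, let $z$ indicate that the system is not witnessed. By (2) and (6), we can derive
$$R+(1-z)T+z(T+S)=-1-P+Sz.$$
Apply $e$, and add multiples of $e(1)=1$, the relaxed moment bounds, and $e(z)\le2/(3S)$. The result is a constant that is at most $-1+\frac15+\frac23<0$.

We translate this refutation as in Theorem 7, and only the rate constraint needs a new argument. By Theorem 5, the fraction $\hat\epsilon$ of unwitnessed examples is at most $0.6/S$ with probability $1-\delta$. With $y_i=\zeta(\rho^{(i)})$, we then have the derivation
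$$\frac2{3S}-\frac1m\sum_iy_iv_i^2=\Big(\frac2{3S}-\frac{10}9\hat\epsilon\Big)+\frac1m\sum_iy_i\Big(\frac{10}9-v_i^2\Big).\qquad∎$$

### 4.4 The Number of Examples Required

**Theorem 11.** *Let $\delta\le1/10$. The following bounds hold for algorithms of any running time, even when the examples are complete.*

1. *For $\epsilon\le1/4$ and $\gamma\le1/100$, the guarantee of Theorem 7 requires $\Omega(\frac{\epsilon+\gamma}{\gamma^2}(r+\log\frac1\delta))$ examples. This holds for $N=1$, $d=4$, and linear queries with $\mathrm{poly}(r)$ constraints.*
2. *For $S\ge200$, the guarantee of Theorem 10 requires $\Omega(S\min\{S,\sqrt r\}+S\log\frac1\delta)$ examples, where $r$ counts monomials and the number of constraints is unrestricted.*

*Proof.* In both constructions for the first part, a linear form $F$ is derivably at most $1$, and the query implies $e(F)\ge\epsilon+2\gamma$. If $-F\ge0$ is $(1-\epsilon)$-testable, then the identity $z-F=(1-z)(-F)+z(1-F)$ derives $e(F)\le\epsilon+\gamma$ in degree $4$. The algorithm must then reject.

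*Dependence on $\delta$.* Let $F$ be one Boolean attribute, with mean either $\epsilon+2\gamma$ or $\epsilon$. The two distributions have Hellinger affinity $a=1-O(\gamma^2/(\epsilon+\gamma))$. By Le Cam's inequality, the two error probabilities sum to at least $a^{2m}/2$. Thus $m=\Omega(\frac{\epsilon+\gamma}{\gamma^2}\log\frac1\delta)$, which also covers bounded $r$.

*Dependence on $r$.* Let $k\ge C\ln(2k')$ be a multiple of $20$, and let $K=kk'$. A Hamming ball of radius $k/20$ in $\{0,1\}^k$ has at most $2^{0.29k}$ points. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C_0$ of dimension at most $0.3k$ with dual distance greater than $k/20$. By counting, some coset $\mathcal C_1$ has distance greater than $k/20$ from $\mathcal C_0$. Any $k/20$ coordinates of a uniform word of either set are uniform.

We use $2K$ Boolean attributes $x_{j,0},x_{j,1}$, at most one of which is $1$. For $u\in\{0,1\}^K$, the distribution $D_u$ sets $x_{j,u_j}=1$ with probability $(\epsilon+40\gamma)/K$, and $x_{j,1-u_j}=1$ with probability $\epsilon/K$.

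Split the indices $j$ into $k'$ blocks of length $k$. The query asserts that the attributes sum to at most $1$, and that for every block and every $u'\in\mathcal C_1$,
$$e\Big(\sum_{j\in\text{block}}x_{j,1-u'_j}\Big)\ge\frac{\epsilon+2\gamma}{k'}.$$
If every block of $u$ lies in $\mathcal C_0$, then $D_u$ satisfies the query, by the distance between the cosets. If every block lies in $\mathcal C_1$, then $F=\sum_jx_{j,1-u_j}$ forces rejection. We choose $u$ uniformly in each case and show that the cases cannot be distinguished.

Give the algorithm a Poisson number of examples with mean $100m$. This is at least $m$ with probability at least $0.98$. The counts of the outcomes are a sufficient statistic and are independent, and the count of the all-zero outcome does not depend on $u$. The pair of counts for index $j$ has law $Q_0$ or $Q_1$ according to $u_j$. These laws have affinity $e^{-y}$, where
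$$y=\frac{100m}K\big(\sqrt{\epsilon+40\gamma}-\sqrt\epsilon\big)^2=O\Big(\frac{m\gamma^2}{K(\epsilon+\gamma)}\Big).$$
If $m$ is at most a small constant times $K(\epsilon+\gamma)/\gamma^2$, their total variation distance is $p\le\sqrt{2y}\le0.01$.

Write $Q_i=(1-p)Q+pQ_i'$ for a common law $Q$. The sample then depends on $u$ only through a random set of coordinates, which contains each $j$ independently with probability $p$. By a Chernoff bound, with probability at least $1-k'(e/5)^{k/20}\ge0.9$ this set has at most $k/20$ coordinates in every block. On that event the two cases are identically distributed. Their total variation distance is thus at most $0.1$, contradicting the guarantee. Taking $k=\Theta(\log r)$ and $k'=\lfloor r/(2k)\rfloor$ proves the first part.

*The norm-bounded problem.* Set $\epsilon=0$. Both constructions have the refutation (3) with $R=0$, $T=-F/(2\gamma)$ and $P=(F-2\gamma)/(2\gamma)$. For one attribute, $\gamma=2/S$ gives naïve norm at most $S$ and the bound $\Omega(S\log\frac1\delta)$. This also covers bounded $\min\{S,\sqrt r\}$.

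Otherwise let $r'$ be the largest power of two that is at most $\min\{r,(S/200)^2\}$. Use the second construction with $k'=1$ and $k=\Theta(r')$, padded with zeros to $r'$ attributes. Present each example as $x'=Ax\in[-1,1]^{r'}$, where $A$ is a Hadamard matrix, and rewrite the query using $x=A^\top x'/r'$.

As a form in $x'$, the coefficient vector of $F$ has Euclidean norm at most $1$, so $\|F\|\le\sqrt{r'}$. With $\gamma=2\sqrt{r'}/S\le1/100$, the refutation has naïve norm at most $S/2+1\le S$ and satisfies (6). The argument above gives $m=\Omega(r'/\gamma)=\Omega(S\sqrt{r'})$. ∎

## 5 Directions for Future Work

Our results are propositional. It would be useful to combine reweighting with the lifted programs of Ge et al. (2026), so that the rank counts expectations only up to renaming of individuals. There is also a factor of $\log(2r)$ between the upper and lower bounds for the norm-bounded problem, and we do not know whether the term $\log N$ in Theorem 7 is necessary. Finally, one would like to handle nonlinear queries in time that is nearly linear in the number of examples.
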